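# GENERALISED MAXIMUM LIKELIHOOD WITH AN ESTIMATED ORDER IS WEAKLY OPTIMAL FOR MILDLY ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

Suppose that $Kf_0=g$ is solved by regularisation from data $y_i=g(x_i)+\varepsilon_i$, with independent sub-Gaussian errors of unknown variance. At a fixed order of regularisation, generalised maximum likelihood (GML) is known to undersmooth when $f_0$ is smooth. We study the actual, random estimate obtained by minimising the GML function over the order as well as over $\lambda\ge\lambda_n$. We assume polynomial growth of the eigenvalues and a two-sided sampling inequality. The operator need not commute with the penalties, and $f_0$ need not be self-similar. When all orders are allowed, the estimate does not undersmooth, up to a constant, relative to the best spectral cut-off. In a range of norms simultaneously, its mean square error is at most $Cp$ times the ideal risk of regularisation of order $p$, subject to an upper limit on $p$ and, in the weakest norms, a bound on the discretisation error. The factor $p$ is sharp. Under a quadrature condition, GML is therefore weakly asymptotically optimal against the best parameter at every fixed order. We also obtain minimax rates without logarithmic factors. These apply to Matérn regression on quasi-uniform points, with range and smoothness estimated over suitable compact intervals.

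## 1. INTRODUCTION

Suppose that the solution $f_0$ of a linear operator equation $Kf=g$ is to be recovered from the measurements
$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors have unknown variance $\sigma^2$. Given $\lambda>0$ and a quadratic penalty $J$ of order $q\ge1$, write $\theta=(\lambda,J)$ and let $f_\theta$ minimise
$$n^{-1}\sum_{i=1}^n(Kf(x_i)-y_i)^2+\lambda^qJ(f).\tag{1.1}$$
Orders are measured relative to a basic penalty, which has order 1. The power $q$ makes $1/\lambda$ a spectral cut-off on the same scale for all orders. Let $A_\theta$ be the influence matrix and $m$ the dimension of the null space of the penalties. The GML function of Anderssen and Bloomfield [1] and Wahba [18] is
$$M(\theta)=\frac{y^T(I-A_\theta)y}{[\det^+(I-A_\theta)]^{1/(n-m)}},\tag{1.2}$$
where $\det^+$ is the product of the non-zero eigenvalues. Minimising $M$ is also known as restricted maximum likelihood or evidence maximisation.

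A choice of parameter is weakly asymptotically optimal (ao) if the ratio of its expected loss to the least possible expected loss stays bounded. For a fixed penalty and a smooth solution, Lukas [12] proved that the minimiser of $EM$ undersmooths and is not weakly ao for any loss in a scale $E\|f_\theta-f_0\|_\rho^2$. This confirmed a conjecture in [18], and it contrasts with the optimality of generalised cross-validation [11]. It is also seen in [12] that, for smooth solutions, different losses require parameters of different orders of magnitude. That paper closes by observing that a well chosen order might repair GML, but that such a choice calls for knowledge of the smoothness of $f_0$.

We show that no such knowledge is needed. Let $\hat f$ be obtained by minimising (1.2) over all orders and all $\lambda\ge\lambda_n$. Under Assumptions 1–5 below, Theorem 3.1 bounds the expected degrees of freedom of $\hat f$ by a constant times $n/\sigma^2$ times the risk of the best spectral cut-off. Theorem 3.2 and Corollary 3.1 give
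$$E\|\hat f-f_0\|_\rho^2\le Cp\,R_{\rho,p}(f_0),\tag{1.3}$$
where $R_{\rho,p}(f_0)$ is the ideal risk at order $p$, and $C$ is independent of $n$, $\sigma$, $f_0$ and $p$. This holds for each individual solution and throughout the range of $\rho$ considered in [12], with the same $\hat f$. It requires an upper limit on $p$ and, for small $\rho$, the discretisation condition (3.7).

Under the quadrature assumption of [6, 12] and rate conditions on $\lambda_n$, Theorem 4.1 replaces the ideal risk by the true minimum risk. GML is then weakly ao against every fixed order, for all of these losses at once. Theorem 4.2 shows that the factor $p$ cannot be reduced. Theorem 3.3 gives minimax rates, and it also covers bounded families of penalties such as the Matérn norms.

The closest earlier work is by Serra and Krivobokova [16], who proposed estimating both parameters by likelihood for smoothing splines. They treat direct, equally spaced Gaussian data. They obtain minimax rates in the empirical norm, and consistency of the order under a polished tail condition. In the sequence model, estimating the scale alone leads to saturation [17]. For estimation of the order alone, Knapik, Szabó, van der Vaart and van Zanten [9] obtain minimax rates up to slowly varying factors.

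Rousseau and Szabó [14] give rates for individual solutions and general priors. These are in a testing metric, up to a factor tending to infinity, and are expressed through prior small ball probabilities. For non-commuting operators, Jia, Peng and Gao [8] use an auxiliary diagonal likelihood, assume self-similarity, and lose an arbitrarily small power of $n$. Hierarchical priors for such operators are treated in [7]. Results for other parameter choices include sharp oracle inequalities in the sequence model [5], adaptation in several norms by balancing [4], and the passage from prediction error to stronger norms [10].

Comparing a penalised likelihood with its value at a deterministic point is the resolvability argument of Barron and Cover [3]. Interpolation between the residual and the penalty goes back to Natterer [13]. Our main additional step is a lower bound on the random GML function (Lemma 3.1). It shows that any undersmoothing choice is beaten by one with about twice the order and a larger $\lambda$. We never need the estimated order to converge.

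## 2. PRELIMINARY RESULTS

Let $\{\phi_\nu\}$ be an orthonormal basis of a real Hilbert space $W_0$, and let $f_\nu$ denote the coefficients of $f$. Let $0=\gamma_1=\dots=\gamma_m<\gamma_{m+1}\le\cdots$, where $m\ge0$. Put
$$\|f\|_\rho^2=\sum_\nu(1+\gamma_\nu)^\rho f_\nu^2,\qquad |f|_q^2=\sum_\nu\gamma_\nu^qf_\nu^2,$$
and let $W_\rho$ be the space with norm $\|\cdot\|_\rho$. Let $\mathcal N=\operatorname{span}\{\phi_\nu:\nu\le m\}$, let $P$ be the orthogonal projection onto $\mathcal N^\perp$, and define $\Gamma$ on $\mathcal N^\perp$ by $\Gamma\phi_\nu=\gamma_\nu\phi_\nu$. Let $\Pi_\lambda$ be the orthogonal projection onto $V_\lambda=\operatorname{span}\{\phi_\nu:\lambda\gamma_\nu\le1\}$.

On $\mathbb R^n$ we use the Euclidean norm $\|\cdot\|$, and we set
$$Tf=n^{-1/2}(Kf(x_i))_{i=1}^n,\qquad Y=n^{-1/2}y,\qquad \xi=n^{-1/2}\varepsilon,\qquad \sigma_n^2=\sigma^2/n.$$
The relation $a\lesssim b$ means $a\le Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. Constants depend only on the fixed quantities in Assumptions 1–4, and on $\rho$ when $\rho>1$.

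**ASSUMPTION 1.** The $\varepsilon_i$ are independent, with mean 0 and variance $\sigma^2$, and $E\exp(\varepsilon_i^2/(\kappa_0\sigma^2))\le2$ for a constant $\kappa_0$.

**ASSUMPTION 2.** For some $r>1$, $\gamma_\nu\approx\nu^r$ for $\nu>m$. We write $N(\lambda)=\lambda^{-1/r}$.

**ASSUMPTION 3.** There are $s\in(0,1-1/r)$, constants $c_0,C_0>0$ and numbers $\delta_n$ such that $f_0\in W_s$ and
$$c_0\|f\|_0^2-\delta_n\|f\|_s^2\le\|Tf\|^2\le C_0\|f\|_0^2+\delta_n\|f\|_s^2,\qquad f\in W_s.\tag{2.1}$$

**ASSUMPTION 4.** The family $\mathcal J$ of penalties has the following properties.

(a) Each $J\in\mathcal J$ is a quadratic form on $W_q$, where $q\ge1$ is its order, and $\kappa^{-1}|f|_q^2\le J(f)\le\kappa|f|_q^2$ for a fixed $\kappa$. Thus $J(f)=\|C_J^{-1/2}Pf\|_0^2$, with $\kappa^{-1}\Gamma^{-q}\le C_J\le\kappa\Gamma^{-q}$.

(b) There is $q_-\in(s+1/r,1)$, and for each $\bar q<\infty$ there is $q_+\ge1$, with the following property. For every $\eta>0$, the penalties of order at most $\bar q$ fall into finitely many classes, within each of which
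$$\lambda^{-q'}C_{J'}\le(1+\eta)\lambda^{-q}C_J+\eta\{(\lambda\Gamma)^{-q_-}+(\lambda\Gamma)^{-q_+}\},\qquad 0<\lambda\le1.$$

(c) Either the orders are bounded, or $\mathcal J$ is *doubling*: whenever it has a member of order $q$, it has one with order in $[2q,3q]$.

**ASSUMPTION 5.** With $N_n=N(\lambda_n)$, we have $\lambda_n\le1$, $\delta_n\lambda_n^{-s}\le c_*$ and $N_n\le c_*n$. Here $c_*>0$ is a sufficiently small constant determined by Assumptions 1–4.

These assumptions are in force throughout. Put $n'=n-m$. The *GML estimate* is any measurable $\hat\theta=(\hat\lambda,\hat J)$ in $[\lambda_n,\infty)\times\mathcal J$ with
$$M(\hat\theta)\le e^{1/n'}\inf_{\lambda\ge\lambda_n,\ J\in\mathcal J}M(\theta).$$
Its order is $\hat q$, and $\hat f=f_{\hat\theta}$. Exact minimisers are included, and the small tolerance avoids assuming that the infimum is attained.

The *full family* is $\{|\cdot|_q^2:q\ge1\}$. It is doubling, and it satisfies Assumption 4(b) with $q_+=\bar q+1$. Indeed, convexity in $q$ gives, for all $v>0$,
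$$v^{-q'}\le v^{-q}+\eta(v^{-q_-}+v^{-q_+})\tag{2.2}$$
when $q,q'\in[1,\bar q]$ are sufficiently close. Any finite family satisfies 4(b) trivially.

**EXAMPLE 2.1.** In the framework of [6, 12], $\|f\|_0$ is a weighted $L^2$ norm of $Kf$, and $|f|_1^2$ is the usual penalty. By the Hölder and Young inequalities, Assumption 5 of [12] implies, after multiplying its $d_n$ by a constant, that
$$|(Tf,Tv)-(f,v)_0|\le d_n(\|f\|_0\|v\|_s+\|f\|_s\|v\|_0).\tag{2.3}$$
This gives (2.1) with $c_0=1/2$, $C_0=3/2$ and $\delta_n=2d_n^2$.

For the next two examples, take quasi-uniform points in a bounded Lipschitz domain or a closed manifold of dimension $d$. For $t>d/2$, the standard sampling inequalities are
$$c\|g\|_{L^2}^2-Cn^{-2t/d}\|g\|_{H^t}^2\le n^{-1}\sum_i g(x_i)^2\le C\|g\|_{L^2}^2+Cn^{-2t/d}\|g\|_{H^t}^2 .$$
See [2] for the lower bound. The upper bound is the Sobolev embedding on disjoint balls. In both examples $\delta_n\approx n^{-rs}$, so $N_n=n/\log n$ satisfies Assumption 5 for large $n$.

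**EXAMPLE 2.2.** On a closed manifold, suppose that $\|Kf\|_{L^2}\approx\|f\|_{H^{-a}}$ and that $K:H^{t-a}\to H^t$ is bounded, where $d/2<t<\mu_0+a-d/2$. Take $W_0=H^{-a}$, $\Gamma=(I-\nabla^2)^{\mu_0+a}$, $r=2(\mu_0+a)/d$ and $s=t/(\mu_0+a)$. The full family consists of the squared Sobolev norms of every order $\mu\ge\mu_0$. The operator $K$ need not commute with any of them.

**EXAMPLE 2.3.** Let $K=I$ on a bounded Lipschitz domain $\Omega$. Let $\mathcal J$ consist of the squared reproducing kernel norms of the Matérn kernels with spectral densities $(\alpha^2+|\omega|^2)^{-\mu}$. Here $\alpha$ lies in a compact subset of $(0,\infty)$, $d<\mu_0\le\mu\le\mu_1$, and the order is $q=\mu/\mu_0$. Minimising (1.2) is then maximum likelihood for the variance, nugget, range and smoothness, subject to $\lambda\ge\lambda_n$.

Take the scale generated by $L^2(\Omega)$ and $H^k(\Omega)$, for an integer $k\ge\mu_1+1$, indexed so that $W_q=H^{q\mu_0}(\Omega)$. Then $m=0$, $r=2\mu_0/d$, and any $s$ with $d/2<s\mu_0<\mu_0-d/2$ will do. Interpolation of the restriction and extension operators gives 4(a), and the same norm equivalence at the orders $q_-$ and $q_+=k/\mu_0$. Applying (2.2) to the spectral densities, together with uniform continuity in $\alpha$, gives 4(b).

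We now collect some elementary estimates. For $\lambda\in[\lambda_n,1]$, write
$$u_\nu=\lambda\gamma_\nu,\qquad \bar u_\nu=\max(1,u_\nu),\qquad G_\lambda(f)=\sum_{u_\nu>1}u_\nu f_\nu^2 .$$
Since $1+\gamma_\nu\le2\bar u_\nu/\lambda$, we have $\|f\|_\rho^2\lesssim\lambda^{-\rho}\sum\bar u_\nu^\rho f_\nu^2$ for $0\le\rho\le2$. Hence (2.1) and Assumption 5 give
$$\|Tf\|^2\lesssim\sum_\nu\bar u_\nu^sf_\nu^2,\qquad \sum_\nu\bar u_\nu f_\nu^2\lesssim\|Tf\|^2+G_\lambda(f).\tag{2.4}$$
Also $G_\lambda(f)\le\kappa\lambda'^qJ(f)$ for all $\lambda'\ge\lambda$ and $J\in\mathcal J$. In particular, (1.1) has a unique minimiser. By Assumption 2, with $N=N(\lambda)$,
$$\#\{\nu>m:u_\nu\le v\}\lesssim v^{1/r}N,\qquad\sum_{0<u_\nu\le1}\log\frac1{u_\nu}\lesssim N,\qquad\sum_\nu\bar u_\nu^{-a}\lesssim N\tag{2.5}$$
for $v>0$ and each fixed $a>1/r$.

Let $B$ be an $n'\times n$ matrix whose rows form an orthonormal basis of $(T\mathcal N)^\perp$, and put $\tilde T=BT$. Since $\|\tilde Tf\|=\min_{l\in\mathcal N}\|T(f+l)\|$, (2.4) gives
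$$\|Pf\|_0^2\lesssim\|\tilde Tf\|^2+G_\lambda(f).\tag{2.6}$$
For a positive operator $C\lesssim\Gamma^{-s}$, the matrix $S[C]=\tilde TC\tilde T^*$ is well defined and increasing in $C$. Put $S_\theta=S[\lambda^{-q}C_J]$. As usual, $I-A_\theta=B^T(I+S_\theta)^{-1}B$ and
$$z^T(I+S_\theta)^{-1}z=\min_f\{\|z-\tilde Tf\|^2+\lambda^qJ(f)\}.\tag{2.7}$$
Let $Q(\theta)$ be the minimum value of (1.1), which equals (2.7) at $z=BY$, and let $\Delta(\theta)=\log\det(I+S_\theta)$. Up to an additive constant, $n'\log M(\theta)$ equals
$$\ell(\theta)=n'\log Q(\theta)+\Delta(\theta).$$
Thus $\ell(\hat\theta)\le\inf\ell+1$.

Write $\tau(S)=\operatorname{tr}S(I+S)^{-1}$. On positive semidefinite matrices, $\tau(S)$ and $\log\det(I+S)$ are increasing and subadditive, and $\tau(tS)\le t\tau(S)$ for $t\ge1$.

**LEMMA 2.1.** *There are constants $c_1,C_1,N_0>0$ such that the following hold for $\lambda\in[\lambda_n,1]$ and $N=N(\lambda)$.*

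*(i) $\tau(S_\theta)\le C_1N$ and $\Delta(\theta)\le C_1qN$.*

*(ii) If $N\ge N_0$, then $\Delta(\theta)\ge\tau(S_\theta)+c_1qN$.*

*(iii) For fixed $a\ge q_-$, $\tau(tS[(\lambda\Gamma)^{-a}])/N\to0$ as $t\to0$, uniformly in $\lambda$ and $n$.*

PROOF: We have $S_\theta\le\kappa\sum_{\nu>m}u_\nu^{-q}(\tilde T\phi_\nu)(\tilde T\phi_\nu)^T$, and $\|\tilde T\phi_\nu\|^2\lesssim\bar u_\nu^s$. By subadditivity,
$$\tau(S_\theta)\le\sum_{\nu>m}\min(1,Cu_\nu^{-q}\bar u_\nu^s),\qquad\Delta(\theta)\le\sum_{\nu>m}\log(1+Cu_\nu^{-q}\bar u_\nu^s).$$
Since $1-s>1/r$, (2.5) gives (i). Splitting the corresponding sum at $u_\nu=v<1$ bounds the ratio in (iii) by $C(v^{1/r}+tv^{-a})$, which proves (iii).

If $N\ge N_0$, at least $cN$ indices $\nu>m$ have $u_\nu\le1/2$. By (2.6), $\tilde T$ is bounded below on the span of these $\phi_\nu$. So $S_\theta$ has at least $cN$ eigenvalues that are at least $c'2^q$. The function $\psi(t)=\log(1+t)-t/(1+t)$ is positive and increasing for $t>0$, and $\psi(c'2^q)\gtrsim q$. Since $\Delta(\theta)-\tau(S_\theta)=\operatorname{tr}\psi(S_\theta)$, (ii) follows. □

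Let $\Theta(x)=\{\theta:\lambda\ge\lambda_n,\ x\le N(\lambda)<2x\}$. The next lemma replaces this infinite set by boundedly many matrices.

**LEMMA 2.2.** *Let $N_0\le x\le N_n$, and let $V\subset W_s$ be a subspace of dimension at most $c_1x/4$. Then $\Theta(x)$ can be divided into at most $C$ cells. For each cell there is a matrix $0\le A^+\le I$, equal to the identity on $\tilde TV$, such that $\operatorname{tr}A^+\lesssim x$ and, for every $\theta$ in the cell,*
$$(I+S_\theta)^{-1}\ge I-A^+,\qquad\operatorname{tr}A^+\le\Delta(\theta)-c_1qx/2.$$

PROOF: For $S\ge0$ and a subspace $F\subset\mathbb R^{n'}$, define the symmetric matrix $A[S,F]$ by
$$z^T(I-A[S,F])z=\min_{l\in F}(z-l)^T(I+S)^{-1}(z-l).$$
It is the identity on $F$. It exceeds $S(I+S)^{-1}$ by a positive semidefinite matrix of norm at most 1 and rank at most $\dim F$, so its trace is at most $\tau(S)+\dim F$. If $S_\theta\le S+S'$, where $S'\ge0$ has range in $F$, then $(I+S_\theta)^{-1}\ge I-A[S,F]$.

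Put $\lambda_x=\max(\lambda_n,(2x)^{-r})$, and consider first
$$A^+=A\big[\kappa S[(\lambda_x\Gamma)^{-1}],\ \tilde T(V+V_{\lambda_x})\big].$$
This satisfies the matrix inequality for all $\theta\in\Theta(x)$, since $(\lambda\gamma_\nu)^{-q}\le(\lambda_x\gamma_\nu)^{-1}$ when $\lambda_x\gamma_\nu>1$. The computation in Lemma 2.1(i) gives $\operatorname{tr}A^+\le C_2x$. By Lemma 2.1(ii), this matrix serves for the single cell of all $\theta$ with $q>\bar q=\max(1,2C_2/c_1)$.

For $q\le\bar q$, let $0<\eta\le1$. Form cells from the classes of Assumption 4(b) and from intervals of $\lambda$ whose endpoints have ratio at most $(1+\eta)^{1/\bar q}$. Put $S_*=S[(\lambda_x\Gamma)^{-q_-}+(\lambda_x\Gamma)^{-q_+}]$. Any two points of a cell satisfy $S_{\theta'}\le(1+\eta)^2S_\theta+2\eta S_*$. Choose $\theta_c$ in the cell and set $S^+=(1+\eta)^2S_{\theta_c}+2\eta S_*$. Throughout the cell,
$$S_\theta\le S^+\le(1+\eta)^4S_\theta+10\eta S_* .$$
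By Lemma 2.1(i) and (iii), a small fixed $\eta$ gives $\tau(S^+)\le\tau(S_\theta)+c_1x/4$. Take $A^+=A[S^+,\tilde TV]$ and apply Lemma 2.1(ii). □

Finally, we use the Hanson–Wright inequality [15]. Under Assumption 1, for $0\le A\le I$ and $t>0$,
$$\Pr\{|\xi^TA\xi-\sigma_n^2\operatorname{tr}A|>\sigma_n^2t\}\le2\exp\{-c\min(t^2/\operatorname{tr}A,\ t)\}.\tag{2.8}$$

## 3. NON-ASYMPTOTIC PROPERTIES OF THE GML ESTIMATE

Fix a deterministic $\lambda^\circ\in[\lambda_n,1]$ and $h\in V_{\lambda^\circ}$. Write $N^\circ=N(\lambda^\circ)$ and
$$b_h=T(f_0-h),\qquad Z=B(\xi+b_h),\qquad H(\theta)=\lambda^q|h|_q^2,\qquad k_0=N^\circ+\|b_h\|^2/\sigma_n^2.$$
Taking $f=h$ in (2.7) and using Lemma 2.1(i), we obtain
$$\ell(\theta)\le n'\log(\|Z\|^2+\kappa H(\theta))+C_1qN(\lambda),\qquad\lambda_n\le\lambda\le1.\tag{3.1}$$
When $N(\lambda)$ is large, there is a lower bound of the same form.

**LEMMA 3.1.** *There are constants $c_2,C_3>0$ with the following property. If $C_3k_0\le x\le N_n$, then with probability at least $1-Ce^{-cx}$ we have $\|Z\|^2\ge n'\sigma_n^2/2$ and*
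$$\ell(\theta)\ge n'\log(\|Z\|^2+c_2H(\theta))+c_2qx\qquad\text{for all }\theta\in\Theta(x).\tag{3.2}$$

PROOF: For large $C_3$, Lemma 2.2 applies with $V=V_{\lambda^\circ}$. Let $\theta$ lie in a cell with matrix $A^+$. Put $w=f_\theta-h$ and $D=\|\tilde Tw\|^2+\lambda^qJ(f_\theta)$, so that
$$Q(\theta)=\|Z\|^2-2(Z,\tilde Tw)+D.$$
Apply (2.7) at $z=tZ+\tilde Th$. Since $(I-A^+)\tilde Th=0$, this gives
$$\|tZ-\tilde Tw\|^2+\lambda^qJ(f_\theta)\ge t^2Z^T(I-A^+)Z.$$
For $t>0$, it follows that $2(Z,\tilde Tw)\le tZ^TA^+Z+D/t$. Taking $t=1/(1-\eta)$, with $\eta$ small, yields
$$Q(\theta)\ge\|Z\|^2-(1-\eta)^{-1}Z^TA^+Z+\eta D.\tag{3.3}$$

As $h\in V_\lambda$, we have $G_\lambda(w)=G_\lambda(f_\theta)\le\kappa D$. So (2.6) gives $\|Pw\|_0^2\lesssim D$. Also $u_\nu\le1$ wherever $h_\nu\ne0$, and hence
$$H(\theta)\le2\lambda^q|f_\theta|_q^2+2\|Pw\|_0^2\lesssim D.\tag{3.4}$$

By (2.8), outside an event of probability $C\exp(-c(\eta)x)$, we have $\|B\xi\|^2\ge(1-\eta)n'\sigma_n^2$ and, for every cell,
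$$(B\xi)^TA^+B\xi\le\sigma_n^2(\operatorname{tr}A^++\eta x).$$
Take $C_3\ge\eta^{-2}$, so that $\|b_h\|^2\le\eta^2\sigma_n^2x$. Since $\operatorname{tr}A^+\lesssim x$ and $x\le n'$, it follows that
$$\|Z\|^2\ge(1-3\eta)n'\sigma_n^2,\qquad Z^TA^+Z\le\sigma_n^2(\operatorname{tr}A^++C\eta x).$$
Put $\beta=Z^TA^+Z/((1-\eta)\|Z\|^2)$. Then $n'\beta\le\operatorname{tr}A^++C\eta x$. In particular $\beta\lesssim c_*$, and so $\beta\le\eta$ if $c_*$ is small enough. Therefore
$$-n'\log(1-\beta)\le\operatorname{tr}A^++C\eta x.$$
By (3.3) and (3.4), $Q(\theta)\ge(1-\beta)(\|Z\|^2+c\eta H(\theta))$. Consequently
$$\ell(\theta)\ge n'\log(\|Z\|^2+c\eta H(\theta))+\Delta(\theta)-\operatorname{tr}A^+-C\eta x.$$
Lemma 2.2 gives (3.2) once $\eta$ is fixed with $C\eta\le c_1/4$. The constants $C_3$ and $c_*$ are chosen after $\eta$. □

Now fix also $J^\circ\in\mathcal J$, of order $q^\circ$. Put $\theta^\circ=(\lambda^\circ,J^\circ)$ and $k=k_0+H(\theta^\circ)/\sigma_n^2$.

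**LEMMA 3.2.** *There is a constant $C_4$ such that $\Pr\{N(\hat\lambda)\ge x\}\le Ce^{-cx}$ for all $x\ge C_4k$. If $\mathcal J$ is doubling, this holds for all $x\ge C_4k_0$.*

PROOF: It suffices to show that $\hat\theta\notin\Theta(x)$ on the event of Lemma 3.1, and then to sum over $x,2x,4x,\dots$. Suppose that this event occurs and let $\theta\in\Theta(x)$.

If the orders are bounded, (3.1) gives $\ell(\theta^\circ)\le n'\log\|Z\|^2+Ck$. On the other hand, $\ell(\theta)\ge n'\log\|Z\|^2+c_2x$. For large $C_4$, therefore, $\ell(\theta)>\ell(\theta^\circ)+1$.

If $\mathcal J$ is doubling, choose $J'$ of order $q'\in[2q,3q]$. Choose $\lambda'$ with $N(\lambda')=\omega x$, where $\omega=\min(1,c_2/(6C_1))$, and put $\theta'=(\lambda',J')$. For large $C_4$ and $0<\gamma\le1/\lambda^\circ$, we have $\lambda'\in[\lambda_n,1]$, $\lambda'\gamma\le1$, and
$$\frac{(\lambda'\gamma)^2}{\lambda\gamma}\le\Big(\frac{2N^\circ}{\omega^2x}\Big)^r\le\min(1,c_2/\kappa).$$
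Thus $(\lambda'\gamma)^{q'}\le(\lambda'\gamma)^{2q}\le(c_2/\kappa)(\lambda\gamma)^q$, which gives $\kappa H(\theta')\le c_2H(\theta)$. Also $C_1q'N(\lambda')\le c_2qx/2$. By (3.1) and (3.2),
$$\ell(\theta')\le\ell(\theta)-c_2qx/2<\ell(\theta)-1.\qquad\square$$

**THEOREM 3.1.** *Suppose that Assumptions 1–5 hold and $\mathcal J$ is doubling. Let*
$$k_*=\inf_{\lambda_n\le\lambda\le1}\{N(\lambda)+\|T(f_0-\Pi_\lambda f_0)\|^2/\sigma_n^2\}.$$
*Then $\Pr\{N(\hat\lambda)\ge x\}\le Ce^{-cx}$ for $x\ge Ck_*$, and $E\operatorname{tr}A_{\hat\theta}\lesssim k_*$.*

PROOF: Apply Lemma 3.2 with $h=\Pi_{\lambda^\circ}f_0$ and a nearly minimising $\lambda^\circ$. By Lemma 2.1(i) and monotonicity in $\lambda$, $\operatorname{tr}A_{\hat\theta}=m+\tau(S_{\hat\theta})\lesssim1+N(\hat\lambda)$. □

The quantity $\sigma_n^2k_*$ is the ideal prediction risk of spectral cut-off, a method that does not saturate. Thus the undersmoothing found in [12, 18] disappears once the order is free, however smooth or irregular $f_0$ may be.

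We call $\rho$ *admissible* if $0\le\rho\le1$. If every penalty has the form $|\cdot|_q^2$, we extend this range to $0\le\rho<2-s-1/r$, as in [12].

**LEMMA 3.3.** *Suppose that $q^\circ N^\circ\le n$ and $\rho$ is admissible. Put $w=\hat f-h$, $z=\xi+b_h$ and*
$$\Phi=\|b_h\|^2+H(\theta^\circ)+\sigma_n^2q^\circ N^\circ.$$
*Then*
$$E\{\|Tw\|^2+\|w\|_0^2+\hat\lambda^{\hat q}\hat J(\hat f)+|(z,Tw)|\}\lesssim\Phi,\tag{3.5}$$
$$E\|w\|_\rho^2\lesssim\Phi\min(k,N_n)^{\rho r}.\tag{3.6}$$

PROOF: Let $\chi=1+\|\xi\|^2/\sigma^2$. Since $\Delta(\hat\theta)\ge0$ and $q^\circ N^\circ\le n$,
$$Q(\hat\theta)\le Q(\theta^\circ)e^{(\Delta(\theta^\circ)+1)/n'}\le(\|z\|^2+\kappa H(\theta^\circ))(1+Cq^\circ N^\circ/n)\le\|z\|^2+C\chi\Phi .$$
With $D=\|Tw\|^2+\hat\lambda^{\hat q}\hat J(\hat f)$, this says that $D\le2(z,Tw)+C\chi\Phi$.

Fix $\lambda_1\in[\lambda_n,\lambda^\circ]$, put $u_\nu=\lambda_1\gamma_\nu$, and work on the event $\hat\lambda\ge\lambda_1$. There $G_{\lambda_1}(w)=G_{\lambda_1}(\hat f)\le\kappa D$, so $\sum\bar u_\nu w_\nu^2\lesssim D$ by (2.4). Let
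$$a=\min(1,2-\rho),\qquad\zeta=\sum_\nu\bar u_\nu^{-a}(\xi,T\phi_\nu)^2,\qquad\Xi=\chi\Phi+\zeta.$$
The Cauchy–Schwarz inequality gives $|(z,Tw)|\lesssim(\Xi D)^{1/2}$. Hence $D\lesssim\Xi$, and every term inside the expectation in (3.5) is $\lesssim\Xi$. For $\rho\le1$ we also obtain $\|w\|_\rho^2\lesssim\lambda_1^{-\rho}\Xi$.

For $\rho>1$, we use the normal equations
$$(\hat\lambda\gamma_\nu)^{\hat q}\hat f_\nu=(\xi+b_h-Tw,\ T\phi_\nu).$$
If $u_\nu>1$, then $w_\nu=\hat f_\nu$ and $(\hat\lambda\gamma_\nu)^{\hat q}\ge u_\nu$. The dual of the first inequality in (2.4) is $\sum\bar u_\nu^{-s}(v,T\phi_\nu)^2\lesssim\|v\|^2$ for $v\in\mathbb R^n$. As $2-\rho>s$,
$$\sum_{u_\nu>1}u_\nu^\rho w_\nu^2\lesssim\zeta+\|b_h-Tw\|^2\lesssim\Xi.$$
So again $\|w\|_\rho^2\lesssim\lambda_1^{-\rho}\Xi$.

By Assumption 1, $E\chi^2\lesssim1$ and $E(\xi,T\phi_\nu)^4\lesssim\sigma_n^4\bar u_\nu^{2s}$. Since $a-s>1/r$, Minkowski's inequality and (2.5) give
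$$(E\Xi^2)^{1/2}\lesssim\Phi+\sigma_n^2N(\lambda_1).$$

Now let $x_j=2^jC_4k$, where we may take $C_4\ge1$. Partition the sample space into the event $N(\hat\lambda)<x_0$ and the events $x_{j-1}\le N(\hat\lambda)<x_j$, $j\ge1$. By Lemma 3.2, the $j$th event has probability $\lesssim\exp(-c2^j)$. On it, choose $\lambda_1$ with $N(\lambda_1)=\min(x_j,N_n)$. Since $\sigma_n^2k\le\Phi$, the corresponding $\Xi$ has $(E\Xi^2)^{1/2}\lesssim2^j\Phi$. The Cauchy–Schwarz inequality yields
$$E\|w\|_\rho^2\lesssim\Phi\min(k,N_n)^{\rho r}\sum_{j\ge0}2^{j(1+\rho r)}\exp(-c2^j/2).$$
This proves (3.6), and the same summation proves (3.5). □

For $p>0$, define the *ideal risk at order $p$* by
$$R_{\rho,p}(f_0)=\inf_{\lambda_n\le\lambda\le1}\Big\{\sum_\nu(1+\gamma_\nu)^\rho\min(1,\lambda\gamma_\nu)^{2p}f_{0\nu}^2+\sigma_n^2\lambda^{-\rho-1/r}\Big\}.$$
For $p\ge1$, the two terms give the orders of the squared bias and the variance for the penalty $\lambda^p|f|_p^2$ in the sequence model. Norms weaker than $\|\cdot\|_s$ need not control point values, so we impose the condition
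$$\rho\ge s\qquad\text{or}\qquad\delta_n\|f_0\|_s^2\le\sigma_n^2.\tag{3.7}$$
In Examples 2.2 and 2.3, $\delta_n=o(1/n)$, so (3.7) holds for each $f_0\in W_s$ when $n$ is large.

**THEOREM 3.2.** *Suppose that Assumptions 1–5 hold, $\rho$ is admissible, $f_0\in W_\rho$, and (3.7) holds. If $\mathcal J$ has a member of order $q\ge2p+\rho$ with $qN_n\le n$, then*
$$E\|\hat f-f_0\|_\rho^2\lesssim q\,R_{\rho,p}(f_0).$$
*When $\rho=0$, the same bound holds for $E\|T(\hat f-f_0)\|^2$.*

PROOF: Fix $\lambda\in[\lambda_n,1]$, and let $R$ be the value at $\lambda$ of the expression in braces. Define $\lambda^\circ\in[\lambda_n,\lambda]$ by
$$N^\circ=\min\{N_n,\ (R/\sigma_n^2)^{1/(1+\rho r)}\}.$$
Let $J^\circ$ have order $q$, let $h=\Pi_{\lambda^\circ}f_0$, and put $u_\nu=\lambda^\circ\gamma_\nu$ and $R^\circ=(\lambda^\circ)^\rho R$. Since $\lambda^\circ\le\lambda$ and $q\ge2p+\rho$,
$$\|f_0-h\|_\rho^2\le R,\qquad\sum_{u_\nu>1}u_\nu^\rho f_{0\nu}^2\le R^\circ,\qquad H(\theta^\circ)\le\sum_{u_\nu\le1}u_\nu^{\rho+2p}f_{0\nu}^2\le R^\circ.$$
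Also $\sigma_n^2N^\circ\le R^\circ$, with equality unless $N^\circ=N_n$.

If $\rho\ge s$, then (2.4) gives $\|b_h\|^2\lesssim R^\circ$. Otherwise (2.1) and (3.7) give $\|b_h\|^2\lesssim R^\circ+\sigma_n^2\lesssim R^\circ$. Therefore $\sigma_n^2k\lesssim R^\circ$, $\Phi\lesssim qR^\circ$ and $\min(k,N_n)\lesssim N^\circ$. By (3.6),
$$E\|\hat f-h\|_\rho^2\lesssim qR^\circ(N^\circ)^{\rho r}=qR.$$
Add the bound on $\|f_0-h\|_\rho^2$ and take the infimum over $\lambda$. The last assertion follows in the same way from (3.5). □

Define also the ideal risk of spectral cut-off and a logarithmic signal-to-noise ratio:
$$R_{\rho,\infty}(f_0)=\inf_{e\lambda_n\le\lambda\le1}\{\|f_0-\Pi_\lambda f_0\|_\rho^2+\sigma_n^2\lambda^{-\rho-1/r}\},\qquad L=\log(e+\|f_0\|_0^2/\sigma_n^2).$$

**COROLLARY 3.1.** *Let $\mathcal J$ be the full family, and let $\rho$ and $f_0$ be as in Theorem 3.2. Then (1.3) holds whenever $p\ge1$ and $4pN_n\le n$. If $4LN_n\le n$, then also*
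$$E\|\hat f-f_0\|_\rho^2\lesssim L\,R_{\rho,\infty}(f_0).$$

PROOF: For (1.3), take $q=2p+\rho\le4p$. For the second bound, take $p=L$ and evaluate the expression defining $R_{\rho,L}$ at $\lambda/e$. The terms with $\lambda\gamma_\nu\le1$ contribute at most $(2/\lambda)^\rho e^{-2L}\|f_0\|_0^2\lesssim\sigma_n^2\lambda^{-\rho}$. Hence $R_{\rho,L}\lesssim R_{\rho,\infty}$. □

For exponentially decaying coefficients, this loses one factor of $\log n$ against spectral cut-off. The corresponding bound in [9], where only the order is estimated, loses a factor of the form $(\log n)^{c\sqrt{\log n}}$. On Sobolev balls there is no loss in rate.

**THEOREM 3.3.** *Suppose that Assumptions 1–5 hold, $\rho$ is admissible, and $\beta\ge\max(\rho,s)$. Let $\lambda_\beta=(\sigma_n^2/\Lambda^2)^{r/(\beta r+1)}$ lie in $[\lambda_n,1]$. If $\mathcal J$ has a member of order $q\ge\beta$ with $qN(\lambda_\beta)\le n$, then*
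$$\sup_{\|f_0\|_\beta\le\Lambda}E\|\hat f-f_0\|_\rho^2\lesssim q\,\Lambda^2(\sigma_n^2/\Lambda^2)^{r(\beta-\rho)/(\beta r+1)}.$$

PROOF: Take $\lambda^\circ=\lambda_\beta$, $q^\circ=q$ and $h=\Pi_{\lambda_\beta}f_0$. By (2.4), both $\|b_h\|^2$ and $H(\theta^\circ)$ are $\lesssim\lambda_\beta^\beta\Lambda^2=\sigma_n^2N^\circ$. Thus $k\lesssim N^\circ$ and $\Phi\lesssim q\lambda_\beta^\beta\Lambda^2$. Now apply (3.6) and $\|f_0-h\|_\rho^2\le\lambda_\beta^{\beta-\rho}\Lambda^2$. □

For Gaussian errors and $N(\lambda_\beta)\to\infty$, this is the minimax rate. The lower bound follows from Assouad's lemma, applied to the functions $c\sigma_n\sum\pm\phi_\nu$ in $V_{\lambda_\beta}$, since $\|T\phi_\nu\|\lesssim1$ there.

In Example 2.3, take $N_n=n/\log n$. Maximum likelihood then attains the mean square rate $n^{-2(t-j)/(2t+d)}$ in $H^j(\Omega)$ over balls in $H^t(\Omega)$, for all $d/2<t\le\mu_1$ and $0\le j\le\min(t,\mu_0)$. No boundary conditions are imposed on $f_0$.

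## 4. ASYMPTOTIC INEFFICIENCY OF THE GML ESTIMATE

In this section $\mathcal J$ is the full family and $\rho$ is admissible. Let $f_{\lambda,p}$ be the regularised solution with penalty $\lambda^p|f|_p^2$. For $p=1$ this is the estimator studied in [12]. We first compare the ideal risk with the true one.

**LEMMA 4.1.** *Suppose that (2.3) holds, with $\delta_n=2d_n^2$ and $d_n^2\lambda_n^{-(s+\rho)}\le1$. Let $f_0\in W_\rho$ satisfy (3.7). Then, for all $p\ge1$ and $\lambda\ge\lambda_n$,*
$$R_{\rho,p}(f_0)\lesssim E\|f_{\lambda,p}-f_0\|_\rho^2+\sigma_n^2.$$
*When $\rho=0$, the expectation may be replaced by $E\|T(f_{\lambda,p}-f_0)\|^2$.*

PROOF: Put $\bar\lambda=\min(\lambda,1)$, $u_\nu=\bar\lambda\gamma_\nu$, $v=Ef_{\lambda,p}$ and $b=f_0-v$.

We begin with the variance. Let $\lambda\le1$, and let $\mathcal H$ be the bilinear form of $\|Tf\|^2+\lambda^p|f|_p^2$. By (2.4), $\mathcal H(f,f)\ge c\|f\|_0^2$, with $0<c\le1$. Let $g$ solve $\mathcal H(g,f)=f_\nu$ for all $f\in W_p$. Then $\|g\|_0\le1/c$. The $\nu$th coefficient of $f_{\lambda,p}$ is $(Y,Tg)$, which has variance $\sigma_n^2\|Tg\|^2$. Taking $f=\phi_\nu$ gives
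$$1=(Tg,T\phi_\nu)+u_\nu^pg_\nu.$$
If $u_\nu\le c/2$, then $(Tg,T\phi_\nu)\ge1/2$, and so $\|Tg\|\gtrsim1$. Summing over these $\nu$, we obtain
$$\sigma_n^2\bar\lambda^{-\rho-1/r}\lesssim E\|f_{\lambda,p}-v\|_\rho^2+\sigma_n^2.\tag{4.1}$$
For $\lambda>1$, (4.1) is trivial.

Next we show that $\|b\|_s\lesssim\|f_0\|_s$. Take $h=\Pi_\lambda f_0$ if $\lambda\le1$, and $h=0$ otherwise. The minimising property of $v$ and (2.4) give
$$\|Tb\|^2+\lambda^p|v|_p^2\le\|T(f_0-h)\|^2+\lambda^p|h|_p^2\lesssim\bar\lambda^s\|f_0\|_s^2.$$
Hence $\|v-h\|_s^2\lesssim\bar\lambda^{-s}\{\|T(v-h)\|^2+G_{\bar\lambda}(v)\}\lesssim\|f_0\|_s^2$, as required.

The normal equations for $v$ are $(\lambda\gamma_\nu)^pv_\nu=b_\nu+t_\nu$, where $t_\nu=(Tb,T\phi_\nu)-b_\nu$. Therefore
$$\min(1,u_\nu)^p|f_{0\nu}|\le2|b_\nu|+|t_\nu|/\bar u_\nu .$$
Let $w_\nu=(1+\gamma_\nu)^{\rho/2}a_\nu/\bar u_\nu$, where $(a_\nu)$ is finitely supported and $\sum a_\nu^2=1$. Since $\rho+s\le2$, we have $\|w\|_0^2\lesssim\bar\lambda^{-\rho}$ and $\|w\|_s^2\lesssim\bar\lambda^{-\rho-s}$. Apply (2.3) to $b$ and $w$, and take the supremum over $(a_\nu)$. This gives
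$$\sum_\nu(1+\gamma_\nu)^\rho t_\nu^2/\bar u_\nu^2\lesssim d_n^2\bar\lambda^{-\rho-s}\|b\|_0^2+d_n^2\bar\lambda^{-\rho}\|b\|_s^2.$$
If $\rho\ge s$, the right side is $\lesssim\|b\|_\rho^2$. Otherwise, by (3.7), it is $\lesssim\|b\|_0^2+\sigma_n^2\bar\lambda^{-\rho}$. In both cases,
$$R_{\rho,p}(f_0)\lesssim\|b\|_\rho^2+\sigma_n^2\bar\lambda^{-\rho-1/r}.\tag{4.2}$$
Together with (4.1), this proves the first assertion.

For the second, the risk is $\|Tb\|^2+\sigma_n^2\operatorname{tr}A_\theta^2$, with $\theta=(\lambda,|\cdot|_p^2)$. By (2.1) and (3.7), $\|b\|_0^2\lesssim\|Tb\|^2+\sigma_n^2$. The eigenvalue bound in the proof of Lemma 2.1(ii) gives $N(\bar\lambda)\lesssim\operatorname{tr}A_\theta^2+1$. Now use (4.2). □

**THEOREM 4.1.** *Suppose that Assumptions 1 and 2 and (2.3) hold, with $0<s<1-1/r$ and $\sigma$ fixed, and let $0\le\rho<2-s-1/r$. Let $\lambda_n\to0$ in such a way that*
$$n^{-1}\lambda_n^{-1/r}\to0,\qquad d_n^2\lambda_n^{-(s+\rho)}\to0.$$
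*If $\rho<s$, suppose also that $nd_n^2\to0$. Then, for every $f_0\in W_s\cap W_\rho$ with $Pf_0\ne0$ and every $p\ge1$, the GML estimate over the full family satisfies*
$$\limsup_{n\to\infty}\ \frac{E\|\hat f-f_0\|_\rho^2}{\inf_{\lambda\ge\lambda_n}E\|f_{\lambda,p}-f_0\|_\rho^2}\le Cp,$$
*where $C$ is independent of $f_0$ and $p$. Under the conditions for $\rho=0$, the same is true for the loss $\|T(f-f_0)\|^2$.*

PROOF: For large $n$, the hypotheses of Corollary 3.1 and Lemma 4.1 hold. Since $f_{0\nu}\ne0$ for some $\nu>m$, we have $R_{\rho,p}(f_0)\ge c(f_0,p)\inf_{\lambda\le1}(\lambda^{2p}+\sigma_n^2\lambda^{-1/r})$. Thus $R_{\rho,p}(f_0)/\sigma_n^2\to\infty$, and the term $\sigma_n^2$ in Lemma 4.1 can be absorbed. The result follows from Theorem 3.2 with $q=2p+\rho$. □

This should be compared with Theorems 4.2 and 4.3 of [12]. There, with the order fixed at 1, the corresponding ratios for $p=1$ tend to infinity for every $f_0\in W_\beta$, $\beta>1$, with $Pf_0\ne0$. Here they are bounded, and $\hat f$ is the same estimator for every $\rho$ and $p$.

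Our last result shows that the factors $p$ and $L$ in Corollary 3.1 are sharp for every problem satisfying the assumptions. The example has one very large low frequency component, which makes it expensive for GML to fit a second, smaller component.

**THEOREM 4.2.** *Suppose that Assumptions 1–5 hold for the full family, $\rho$ is admissible, and $\lambda_n\to0$. There is $c>0$ such that, for all large $n$ and all $1\le p\le c\log n$, some $f_0$ with $\|f_0\|_0\le\sigma$ and $L\approx p$ satisfies*
$$E\|\hat f-f_0\|_\rho^2\ge c\,p\max\{R_{\rho,p}(f_0),\ R_{\rho,\infty}(f_0)\}.$$

PROOF: We shall fix a small $t\in(0,1]$ and then a large index $j$, both independent of $n$ and $p$. Put $\gamma=\gamma_{m+1}$, $X=\gamma_j^{1/r}$, $a=(\gamma_j/\gamma)^p$ and
$$f_0=\sigma_n\big(a\phi_{m+1}+(tpX)^{1/2}\phi_j\big).$$
Then $L\approx p$, and $\|f_0\|_0\le\sigma$ if $c$ is small. Evaluating the ideal risks at $\lambda=1/(2\gamma_j)$ shows that both are $\lesssim\sigma_n^2\gamma_j^\rho X$.

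Apply Lemma 3.3 with
$$h=\sigma_na\phi_{m+1},\qquad\lambda^\circ=\min(1,1/(2\gamma)),\qquad q^\circ=2p\log_2(\gamma_j/\gamma).$$
Then $H(\theta^\circ)\le\sigma_n^2$. For large $j$, therefore,
$$\Phi\lesssim\sigma_n^2(tpX+p\log\gamma_j)\lesssim\sigma_n^2tpX.$$
By Markov's inequality and (2.8), there is an event of probability at least $1/2$ on which $\|z\|^2\ge\sigma^2/2$ and the sum inside the expectation in (3.5) is $\lesssim\Phi$. We work on this event.

We have $Q(\hat\theta)\ge\|z\|^2-C\Phi$ and $Q(\theta^\circ)\le\|z\|^2+\Phi$, while $\Phi/\sigma^2\to0$. Hence $\ell(\hat\theta)\le\ell(\theta^\circ)+1$ implies $\Delta(\hat\theta)\lesssim\Phi/\sigma_n^2$. So there is $C_5\ge1$, independent of $t$, $j$ and $p$, such that
$$\sigma_n^{-2}\big(\|\hat f-h\|_0^2+\hat\lambda^{\hat q}|\hat f|_{\hat q}^2\big)+\Delta(\hat\theta)\le C_5tpX.\tag{4.3}$$

For large $j$, we have $4C_5pX/a^2\le\gamma_j^{-p/2}$ for all $p\ge1$. Thus (4.3) gives first $|\hat f_{m+1}|\ge\sigma_na/2$, and then $(\hat\lambda\gamma)^{\hat q}\le\gamma_j^{-p/2}$. Writing $\hat N=N(\hat\lambda)$, this means that $\hat N^r>\gamma$ and
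$$\hat q\ge\frac{p\log\gamma_j}{2\log(\hat N^r/\gamma)}.$$

Suppose that $\hat\lambda\gamma_j\le4C_5$. Then $\hat N\ge(4C_5)^{-1/r}X$. The function $N/\log(N^r/\gamma)$ is increasing for large $N$, so Lemma 2.1(ii) gives
$$\Delta(\hat\theta)\ge c_1\hat q\hat N\ge c_3pX,$$
with $c_3>0$ independent of $t$, $p$ and large $j$. This contradicts (4.3) if $t<c_3/C_5$.

With $t$ so chosen, $\hat\lambda\gamma_j>4C_5$, and (4.3) gives $\hat f_j^2\le f_{0j}^2/4$. Hence $\|\hat f-f_0\|_\rho^2\ge\gamma_j^\rho\sigma_n^2tpX/4$ with probability at least $1/2$, which proves the result. □

If $\delta_n$ decays as a power of $n$, these solutions also satisfy (3.7) once $c$ is small enough.

The results concern the global minimiser of the GML function over $\lambda\ge\lambda_n$, and they rely on polynomial growth of the $\gamma_\nu$. They make no claim about other local minima or about severely ill-posed problems, and they do not assert that the inefficiency tends to 1.
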